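\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\GI}{\textsc{Game Implementation}}
\newcommand{\EGI}{\textsc{Exact Game Implementation}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\load}{load}

\title{Game Implementation:\\ What Is the Best Exponent under SETH?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A designer who cannot change the rules of a game may still steer its players by promising payments. \GI\ asks whether promises of a given worst-case cost can ensure that every undominated strategy profile is desired. Chen et al.\ (2023) proved this NP-hard for two players and budget zero.

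We determine the optimal exponent of the running time, assuming the Strong Exponential Time Hypothesis (SETH). If one of two players has $k$ strategies, then the problem can be solved in time $k^k$ times a polynomial. Under SETH, this cannot be lowered to $k^{(1-\eps)k}$ for any $\eps>0$, even if the budget is zero, the game is zero-sum with two outcomes, and only one strategy is undesired. For every fixed number $n$ of players we obtain bounds that match in the same sense at $k^{(n-1)k}$, where $k$ is the second-largest number of strategies.

Under the Exponential Time Hypothesis, we also separate zero from positive budgets. For two players with at most $m$ strategies each, time $2^{O(m)}$ suffices at budget zero, whereas time $2^{o(m\log m)}$ does not suffice at budget one, even if the players share one $0/1$ utility function. Finally, we classify the complexity of the two-player problem for every set of permitted payoff pairs.
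\end{abstract}

\section{Introduction}

Regulators, platform operators, and protocol designers often have no way to forbid an action, but they can commit to rewarding other actions. Such a commitment may be cheap. A reward that is due only in situations that never arise can change what the agents do without ever being paid.

Monderer and Tennenholtz~\cite{MT} formalized the resulting design task, now called \GI. The designer attaches nonnegative payments to the strategy profiles of a game, after which the players discard their dominated strategies. All remaining profiles must be desired, and at none of them may the total payment exceed a budget. Chen et al.~\cite{Chen} showed that deciding whether this is possible is NP-hard already for two players and budget zero. They trace the difficulty to the choice of a dominating strategy for each strategy that is to be discarded.

A player with $k$ strategies admits up to $k^k$ such choices. The known two-player reductions for pure domination, however, spend a constant number of strategies on each binary decision, and so they give lower bounds only of the form $2^{\Omega(k)}$. This leads to the question ``Can we do substantially better than trying all ways to dominate?''

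\paragraph{Contribution.}
Under the Strong Exponential Time Hypothesis (SETH), the answer is no. For a two-player game, let $k$ be the smaller and $m$ the larger number of strategies, and let $O^*$ hide factors polynomial in the input size. Our main result is that SETH excludes time $O^*(k^{(1-\eps)k})$ for every $\eps>0$ (Theorem~\ref{thm:main}). This holds for two players and budget zero, as in the theorem of Chen et al., and under two further restrictions: the game is zero-sum with only two outcomes, and exactly one strategy is undesired. For each fixed number $n$ of players, the lower bound at budget zero becomes $k^{(1-\eps)(n-1)k}$, where $k$ is the second-largest number of strategies (Theorem~\ref{thm:many}).

We then turn to the parameter $m$. Budget zero can be handled in time $O^*(4^m)$ by trying all pairs of strategy sets. We show that, under the Exponential Time Hypothesis (ETH), no such shortcut exists for positive budgets: time $2^{o(m\log m)}$ is impossible even for budget one and a common $0/1$ utility function (Theorem~\ref{thm:common}). The same bound holds for \EGI, in which all desired profiles must remain undominated.

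Next, we give an algorithm that matches these bounds (Theorem~\ref{thm:alg}). It solves \GI\ in time $O^*(k^{(n-1)k})$ for arbitrary rational utilities, budgets, and sets of desired profiles. Its analysis also shows that \GI\ is in NP, as Chen et al.\ conjectured. For \EGI\ our upper bounds need the instance to be \emph{ample}, a condition that two-player instances meet whenever each player has at least two undesired strategies.

Finally, we classify the two-player problems for every set of permitted payoff pairs (Theorem~\ref{thm:class}), again assuming ampleness in the exact variant. Each case is either solvable in polynomial time, or it is NP-hard and admits no $O^*(k^{(1-\eps)k})$-time algorithm under SETH. Our two reductions account for all hard cases.

\paragraph{Further related work.}
Deng, Tang, and Zheng~\cite{DTZ} proved NP-hardness for six players, and for two players under domination by mixed strategies. They also asserted membership in NP; Chen et al.\ pointed out that the size of their certificate was not bounded. Eidenbenz et al.~\cite{EPSW} proposed an algorithm for \EGI\ that enumerates dominating strategies for all players, and Chen et al.\ repaired it for so-called equitable games. Our algorithm builds on this enumeration and avoids it for one player.

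Implementation at cost zero is closely related to Shapley's weak saddles~\cite{Shapley}. Finding one is NP-hard in bimatrix games~\cite{BBFH}, and Brandt, Brill, and Suksompong~\cite{BBS26} recently extended this to zero-sum games with two outcomes. Their work is the closest to our main theorem. Declaring the clause rows of their game undesired already yields NP-hardness of zero-cost implementation in such games, so we do not claim that fact as new. Their game has two columns per Boolean variable and thus excludes time $O^*(2^{(1-\eps)k/2})$ under SETH. We raise this to the tight $O^*(k^{(1-\eps)k})$ for weak saddles as well (Corollary~\ref{cor:saddle}).

Lower bounds of the form $2^{\Omega(k\log k)}$ were studied systematically by Lokshtanov, Marx, and Saurabh~\cite{LMS}. From the work of Cygan et al.~\cite{Cygan} on graph homomorphisms we borrow the plan of grouping variables, coloring them so that groups can share an alphabet, and enforcing the colors by a gadget. Our coloring is an unbalanced form of harmonious coloring~\cite{HK}, and fixing a map by means of a rigid graph is a standard device~\cite{HN}.

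\section{Preliminaries}\label{sec:prelim}

We write $[t]=\{1,\dots,t\}$ and $z^+=\max\{z,0\}$. Logarithms are binary.

A game $G$ has players $[n]$, where $n\ge2$, finite nonempty strategy sets $X_i$, and utility functions $U_i\colon\X\to\mathbb{Q}$ on $\X=X_1\times\dots\times X_n$, given as tables. The subscript $-i$ omits coordinate $i$. A strategy \emph{dominates} another strategy of the same player if it is at least as good against all $x_{-i}\in\X_{-i}$ and better against at least one. Domination is a strict partial order, so each dominated strategy has an undominated dominator.

With two players, we call the strategies of player~1 \emph{rows} and those of player~2 \emph{columns}. We put $k=\min\{|X_1|,|X_2|\}$ and $m=\max\{|X_1|,|X_2|\}$. The \emph{outcome} at row $x$ and column $y$ is $(U_1(x,y),U_2(x,y))$. A \emph{win-lose game} has only the outcomes $(1,-1)$ and $(-1,1)$.

A \emph{payment promise} $\V$ consists of functions $V_i\colon\X\to\mathbb{R}_{\ge0}$. Let $G[\V]$ be the game with utilities $U_i+V_i$, and let $\X^\star=X_1^\star\times\dots\times X_n^\star$ be the product of its sets of undominated strategies. The cost of $\V$ is $\cost(\V)=\max_{x\in\X^\star}\sum_iV_i(x)$.

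\begin{quote}
\GI\\
\textbf{Instance:} A game $G$, a set $\OO\subseteq\X$, and a rational budget $\delta\ge0$.\\
\textbf{Question:} Does some promise of cost at most $\delta$ \emph{implement} $\OO$, that is, achieve $\X^\star\subseteq\OO$?
\end{quote}

\EGI\ asks for $\X^\star=\OO$ instead. If $\OO=O_1\times\dots\times O_n$, we call the strategies in $O_i$ \emph{desired}. A nonempty product $\PP=P_1\times\dots\times P_n\subseteq\X$ is \emph{ample} if
\[
|\X_{-i}\setminus\PP_{-i}|\ge\min\{2,|P_i|\}\qquad\text{for all }i.
\]
An instance is ample if $\OO$ is. This weakens the equitability condition of~\cite{Chen}, which has $|P_i|$ on the right-hand side.

\paragraph{Retractions.}
A \emph{retraction} of $X_i$ is a map $f_i\colon X_i\to X_i$ that fixes every element of its image. It is \emph{proper} if it is not the identity. A tuple $F=(f_1,\dots,f_n)$ of retractions acts on $\X$ coordinatewise. Its \emph{load} is
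\[
\load(F)=\max_{x\in\X}\sum_{i\in[n]}\bigl(U_i(x_i,F(x)_{-i})-U_i(F(x))\bigr)^+.
\]
For two players we write $F=(f,g)$. The load is then the maximum, over all rows $x$ and columns $y$, of
\begin{equation}\label{eq:load}
\bigl(U_1(x,g(y))-U_1(f(x),g(y))\bigr)^++\bigl(U_2(f(x),y)-U_2(f(x),g(y))\bigr)^+.
\end{equation}
The next lemma restates the payment constructions of~\cite{MT,EPSW,Chen} in these terms. Part~(iii) needs a weaker assumption than its counterpart in~\cite{Chen}.

\begin{lemma}\label{lem:load}
\begin{enumerate}
\item[(i)] For each promise $\V$ there is a tuple $F$ of retractions with image $\X^\star$ and $\load(F)\le\cost(\V)$.
\item[(ii)] If a tuple $F$ of retractions has image $\PP$ and at least two proper components, then some promise of cost at most $\load(F)$ achieves $\X^\star\subseteq\PP$.
\item[(iii)] If a tuple $F$ of retractions has an ample image $\PP$, then some promise of cost at most $\load(F)$ achieves $\X^\star=\PP$.
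\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $f_i$ fix $X_i^\star$ and send every other strategy to an undominated dominator in $G[\V]$. Let $x\in\X$ and $p=F(x)$. As payments are nonnegative, $V_i(p)\ge(U_i(x_i,p_{-i})-U_i(p))^+$. Summing over $i$ gives the bound.

(ii) For $p\in\PP$ put
\[
V_i(p)=\max_{x_i\in f_i^{-1}(p_i)}\bigl(U_i(x_i,p_{-i})-U_i(p)\bigr).
\]
This is nonnegative because $f_i(p_i)=p_i$. The maximizers form a profile $x$ with $F(x)=p$, so $\sum_iV_i(p)\le\load(F)$. Let $M$ exceed all utilities. For $p_i\in P_i$ and $x_{-i}\notin\PP_{-i}$ put $V_i(p_i,x_{-i})=M-U_i(p_i,x_{-i})$. All other payments are zero. For $x_i\notin P_i$, strategy $f_i(x_i)$ is now at least as good as $x_i$ on $\PP_{-i}$ and better outside it. Since two components are proper, $\PP_{-i}\ne\X_{-i}$. Hence $x_i$ is dominated.

(iii) Ampleness gives $\PP_{-i}\ne\X_{-i}$ for all $i$, so the preceding construction applies. If $|P_i|\ge2$, pick two elements of $\X_{-i}\setminus\PP_{-i}$. Promise the $j$th strategy of $P_i$ an additional $j$ against the first and $|P_i|-j$ against the second. Then no strategy in $P_i$ dominates another one in $P_i$. No strategy outside $P_i$ does so either, since it is worse outside $\PP_{-i}$. The payments on $\PP$ are unchanged.
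\end{proof}

\paragraph{Sparse formulas.}
ETH states that, for some $c>0$, 3-SAT on $N$ variables has no $O^*(2^{cN})$-time algorithm. SETH states that for each $\eps>0$ there is a $q$ such that $q$-SAT has no $O^*(2^{(1-\eps)N})$-time algorithm~\cite{IP}.

A \emph{$(q,\Delta)$-formula} is a CNF formula in which each clause has at most $q$ literals and each variable occurs in at most $\Delta$ clauses. Satisfiability of $(3,4)$-formulas is NP-hard~\cite{Tovey}. We use the Sparsification Lemma~\cite{IPZ,IP}: for all $q$ and $\eta>0$ there is a $\Delta$ such that each $q$-CNF formula on $N$ variables can be rewritten, in time $O^*(2^{\eta N})$, as a disjunction of at most $2^{\eta N}$ many $(q,\Delta)$-formulas on the same variables.

Our reductions fix $q\ge3$, $\Delta\ge1$, and a rational $\eta\in(0,1/4)$, and start from a $(q,\Delta)$-formula $\varphi$ on $N$ variables. Hidden constants may depend on $q,\Delta,\eta$. We may assume that clauses are nonempty, that no clause contains a variable twice, and that $N$ is sufficiently large. An \emph{occurrence} is a pair $(v,K)$ of a variable and a clause containing it.

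\begin{lemma}\label{lem:color}
In polynomial time we can color the variables with $h=O(N^\eta)$ colors and the clauses with $h'=O(N^{1-\eta})$ colors such that, for all $a\in[h]$ and $b\in[h']$, at most one occurrence consists of a variable of color $a$ and a clause of color $b$.
\end{lemma}

\begin{proof}
Greedily divide the variables into at most $q\Delta$ classes such that no two variables of a class share a clause. Cut each class into as few parts of size at most $\lceil N^{1-\eta}\rceil$ as possible. The at most $N^\eta+q\Delta$ parts are the variable colors.

Call two clauses adjacent if some variable color appears in both. A clause has at most $q\Delta\lceil N^{1-\eta}\rceil$ neighbors, so a greedy proper coloring of the clauses uses $O(N^{1-\eta})$ colors. Two occurrences with the same pair of colors must have the same clause, and therefore the same variable.
\end{proof}

Fix such a coloring in which every color is used, and let $s=\lfloor(1-2\eta)\log N\rfloor$. Split the variables of each color into as few ordered \emph{bundles} of size at most $s$ as possible. Let $B$ be the set of bundles. The \emph{values} of color $a$ are the elements of $D_a=\{a\}\times\{0,1\}^s$, and $D=\bigcup_aD_a$. Then
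\begin{equation}\label{eq:sizes}
|B|\le N/s+h\qquad\text{and}\qquad|D|=h2^s=O(N^{1-\eta}).
\end{equation}
Consider a literal whose variable has color $a$ and position $i$ in its bundle. The value $(a,\alpha)$ \emph{satisfies} or \emph{falsifies} this literal according to whether the truth value $\alpha_i$ makes it true or false. Values of other colors do neither. A map on $B$ \emph{respects colors} if it sends each bundle of color $a$ into $D_a$. Every such map encodes a truth assignment, and every assignment is encoded by such a map.

\begin{lemma}\label{lem:transfer}
Suppose that for all $q,\Delta,\eta$ as above there is a polynomial-time reduction from satisfiability of $(q,\Delta)$-formulas to a problem $\Pi$. Then $\Pi$ is NP-hard, and the following hold.
\begin{enumerate}
\item[(i)] Let $\rho$ be a fixed positive integer. If a parameter $k$ of the produced instances is at most $N/(\rho s)+O(N^{1-\eta})$, then SETH excludes time $O^*(k^{(1-\eps)\rho k})$ for $\Pi$, for every $\eps>0$.
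\item[(ii)] If a parameter $\mu$ of the produced instances is $O(N)$, then ETH excludes time $O^*(2^{o(\mu)})$ for $\Pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
For NP-hardness take $(q,\Delta)=(3,4)$.

For (i), we may assume that $\eps<1$ is rational. Put $\eta=\eps/8$. The bound on $k$ gives $\rho k\log k\le(1+o(1))N/(1-2\eta)$. Given a $q$-CNF formula, sparsify it, reduce each resulting formula, and run the supposed algorithm. This takes time $O^*(2^{(c+o(1))N})$, where
\[
c=\eta+\frac{1-\eps}{1-2\eta}\le\frac{\eps}{8}+1-\frac{3\eps}{4}<1-\frac{\eps}{2}.
\]
Since $c$ does not depend on $q$, SETH fails.

For (ii), the same procedure solves 3-SAT in time $O^*(2^{\eta N+o(N)})$ for arbitrarily small $\eta$.
\end{proof}

\section{Game Implementation Is SETH-Hard for Two Players and Zero Budget}\label{sec:main}

We now prove the main lower bound. To obtain the right constant in the exponent, we can afford one row per bundle and only a lower-order number of other rows.

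\begin{theorem}\label{thm:main}
Consider \GI\ on two-player win-lose games with budget $0$ and exactly one undesired strategy. This problem is NP-hard. Under SETH, it has no $O^*(k^{(1-\eps)k})$-time algorithm for any $\eps>0$. Under ETH, it has no $O^*(2^{o(m)})$-time algorithm.
\end{theorem}

We reduce from a formula $\varphi$ prepared as in Section~\ref{sec:prelim}. Let $x^\circ$ and $d^\circ$ be new symbols. We first define \emph{tests} $(S,T)$, where $S\subseteq B\cup\{x^\circ\}$ and $T\subseteq D\cup\{d^\circ\}$.
\begin{itemize}
\item The \emph{initial test} is $(\{x^\circ\},\{d^\circ\})$.
\item Each bundle $x$, of color $a$ say, has the test $(\{x^\circ,x\},D_a)$.
\item Each clause $K$ has the test $(S,T)$, where $S$ consists of the bundles containing a variable of $K$, and $T$ consists of the values satisfying a literal of $K$.
\end{itemize}
A map $f$ \emph{passes} $(S,T)$ if $f(x)\in T$ for some $x\in S$. The variables of a clause have distinct colors. Hence a color-respecting map passes the test of $K$ if and only if its assignment satisfies $K$.

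Number the tests $(S_1,T_1),\dots,(S_L,T_L)$, so that $L=O(N)$, and put $w=|D|+2+\lceil\sqrt{2L}\,\rceil$. Take three disjoint \emph{blocks} $Z_0,Z_1,Z_2$ of size $w+1$ each, where $Z_0\supseteq D\cup\{d^\circ\}$ and all other elements are new. Let $Z$ be their union.

For $j\in[L]$ and $\ell\in\{1,2\}$ choose $Q_{j,\ell}\subseteq Z_\ell$ of size $w-|T_j|$, such that all these sets are distinct. This can be done greedily in polynomial time: the required size lies between $2$ and $w-1$, so there are at least $\binom{w+1}{2}\ge L$ candidates. Define the \emph{patterns} $\pi_{j,\ell}=T_j\cup Q_{j,\ell}$. They are distinct $w$-element subsets of $Z$, none lies within one block, and
\begin{equation}\label{eq:patterns}
\pi_{j,1}\cap\pi_{j,2}=\pi_{j,\ell}\cap Z_0=T_j .
\end{equation}

The set of rows is $X_1=Z\cup B\cup\{x^\circ\}$. Each column is a set of rows. The outcome at $(x,y)$ is $(1,-1)$ if $x\in y$ and $(-1,1)$ otherwise. There are two kinds of columns:
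\begin{itemize}
\item the \emph{frames}, which are all $w$-element subsets of the individual blocks;
\item the sets $\pi_{j,\ell}\cup\{x\}$ for $j\in[L]$, $\ell\in\{1,2\}$, and $x\in S_j$.
\end{itemize}
Note that every column contains exactly $w$ elements of $Z$. Finally, let $\OO=(X_1\setminus\{x^\circ\})\times X_2$ and $\delta=0$.

The idea is as follows. The frames keep all rows of $Z$ undominated. A column can then be dominated only by one with the same pattern, which amounts to choosing an element of $S_j$ that passes test $j$. Dominating $x^\circ$ forces us, through the bundle tests, to dominate every bundle by a value of its own color. These values form the truth assignment.

By \eqref{eq:load}, a pair $(f,g)$ of retractions in which $f$ has image $R$ has load zero if and only if, for all rows $x$ and columns $y$,
\begin{align}
x\in g(y)&\implies f(x)\in g(y),\label{eq:row}\\
g(y)\cap R&\subseteq y.\label{eq:col}
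\end{align}
Together these conditions imply
\begin{equation}\label{eq:both}
x\in g(y)\implies f(x)\in y\cap R.
\end{equation}

For the forward direction, let $f$ encode a satisfying assignment on $B$. Extend it by $f(x^\circ)=d^\circ$ and by the identity on $Z$. Then $f$ is a proper retraction with image $Z$, and it passes every test. Choose $r_j\in S_j$ with $f(r_j)\in T_j$. Let $g$ fix the frames and send $\pi_{j,\ell}\cup\{x\}$ to $\pi_{j,\ell}\cup\{r_j\}$. This retraction is proper, since $|S_j|=2$ for bundle tests. Condition~\eqref{eq:row} holds because $f$ fixes $Z$ and $f(r_j)\in\pi_{j,\ell}$. Condition~\eqref{eq:col} holds because $g(y)\cap Z=y\cap Z$. By Lemma~\ref{lem:load}(ii), $\OO$ can be implemented at cost zero.

For the backward direction, we prove two claims about an arbitrary pair $(f,g)$ of load zero. Let $R$ be the image of $f$.

\begin{claim}\label{cl:frame}
$Z\subseteq R$.
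\end{claim}

\begin{proof}
For $z\in Z$ let $\nu(z)=|f^{-1}(z)\cap Z|$. If $y$ is a frame, then by \eqref{eq:both} all $w$ elements of $g(y)\cap Z$ are mapped into $y$. Thus $\sum_{z\in y}\nu(z)\ge w$. There are $|Z|$ frames, and each element of $Z$ lies in $w$ of them. Adding the inequalities therefore gives $\sum_{z\in Z}\nu(z)\ge|Z|$. The reverse inequality holds by the definition of $\nu$, so every frame has sum exactly $w$. Comparing the frames of one block shows that $\nu$ is constant on that block, and the constant must be $1$. Hence every $z\in Z$ is in the image of $f$.
\end{proof}

\begin{claim}\label{cl:test}
If $S_j\not\subseteq R$, then for each $\ell\in\{1,2\}$ there is an $x'\in S_j\setminus R$ with $f(x')\in\pi_{j,\ell}$.
\end{claim}

\begin{proof}
Take $x\in S_j\setminus R$ and $y=\pi_{j,\ell}\cup\{x\}$. By Claim~\ref{cl:frame}, $y\cap R=\pi_{j,\ell}$, and \eqref{eq:col} gives
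\[
g(y)\cap Z\subseteq g(y)\cap R\subseteq\pi_{j,\ell}.
\]
The first and last sets both have size $w$, so all three are equal. Patterns are distinct from each other and from frames. Thus $g(y)=\pi_{j,\ell}\cup\{x'\}$ for some $x'\in S_j$, and $x'\notin R$. By \eqref{eq:both}, $f(x')\in\pi_{j,\ell}$.
\end{proof}

Now suppose that $\OO$ is implemented at cost zero. Lemma~\ref{lem:load}(i) provides a pair of load zero with $x^\circ\notin R$. Applying Claim~\ref{cl:test} to both patterns of the initial test, we get $f(x^\circ)=d^\circ$ by \eqref{eq:patterns}.

Consider the test of a bundle $x$ of color $a$. The claim applies because $x^\circ\notin R$. Neither pattern of this test contains $d^\circ$, so for both patterns the element $x'$ is $x$. Hence $x\notin R$ and, by \eqref{eq:patterns}, $f(x)\in D_a$.

Thus $f$ respects colors and no bundle is in $R$. The claim now applies to each clause test $j$ and yields $x'\in S_j$ with $f(x')\in\pi_{j,1}\cap D=T_j$. The assignment encoded by $f$ therefore satisfies $\varphi$.

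The construction takes polynomial time. By \eqref{eq:sizes}, the game has $|B|+1+3(w+1)\le N/s+O(N^{1-\eta})$ rows. It has at most $3(w+1)+2qL=O(N)$ columns. Lemma~\ref{lem:transfer} with $\rho=1$ and $\mu=m$ completes the proof of Theorem~\ref{thm:main}.\qed

\medskip
With more players, the bundles can be shared among all but one of them.

\begin{theorem}\label{thm:many}
Fix $n\ge2$ and $\eps>0$, and let $k$ be the second-largest number of strategies of a player. Under SETH, $n$-player \GI\ has no $O^*(k^{(1-\eps)(n-1)k})$-time algorithm, even for budget $0$ and utilities in $\{-1,1\}$.
\end{theorem}

\begin{proof}
Divide $B\cup\{x^\circ\}$ as evenly as possible into sets $B_1,\dots,B_{n-1}$. Player $i<n$ has strategies $Z\cup B_i$, and the strategies of player $n$ are the columns above. Player $i<n$ gets $1$ if her strategy belongs to the column played, and $-1$ otherwise. Put $U_n=-U_1$ and $\OO=Z^{n-1}\times X_n$. A tuple $(f_1,\dots,f_{n-1},g)$ has load zero exactly if each $f_i$ satisfies \eqref{eq:row} on $X_i$ and the image $R$ of $f_1$ satisfies \eqref{eq:col}.

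If $\varphi$ is satisfiable, take $f$ and $g$ from the forward direction above, restrict $f$ to each $X_i$, and apply Lemma~\ref{lem:load}(ii).

Conversely, a solution gives a tuple of load zero with image in $\OO$. The proof of Claim~\ref{cl:frame}, applied to $f_1$, shows that $R=Z$. By \eqref{eq:col}, $g(y)\cap Z=y\cap Z$ for all $y$. So for all $j$ and $\ell$, the image of $g$ contains $\pi_{j,\ell}\cup\{x'\}$ for some $x'\in S_j$. Define $f$ to agree with $f_i$ on $B_i$. Its values lie in $Z$, so \eqref{eq:row} gives $f(x')\in\pi_{j,\ell}$. This is the conclusion of Claim~\ref{cl:test}, and the argument following that claim shows that $\varphi$ is satisfiable.

For fixed $n$ the game has polynomial size, and $k\le N/((n-1)s)+O(N^{1-\eta})$. Apply Lemma~\ref{lem:transfer} with $\rho=n-1$.
\end{proof}

\section{Positive Budgets Are Harder under ETH}\label{sec:common}

The games of Section~\ref{sec:main} have separate columns for every clause. With a positive budget we can group the clauses as well. The hardness then comes from avoiding profiles at which both players have to be paid.

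\begin{theorem}\label{thm:common}
Fix outcomes $\gamma,\gamma',\gamma''\in\mathbb{Q}^2$ such that $\delta_1=\gamma'_1-\gamma_1$ and $\delta_2=\gamma''_2-\gamma_2$ are positive. Consider ample two-player instances with only these outcomes and budget $\delta=\max\{\delta_1,\delta_2\}$. On these instances, both \GI\ and \EGI\ are NP-hard. Under ETH, neither has an $O^*(2^{o(m\log m)})$-time algorithm. Under SETH, neither has an $O^*(k^{(1-\eps)k})$-time algorithm for any $\eps>0$.
\end{theorem}

The choice $\gamma=(0,0)$ and $\gamma'=\gamma''=(1,1)$ gives a common $0/1$ utility function and budget one.

We first describe the form of the game. Each desired column $c$ will be labeled with a set $S(c)$ of undesired rows, and each undesired column $y$ with a set $T(y)$ of desired rows. The outcome at $(x,c)$ is $\gamma'$ if $c$ is desired and $x\in S(c)$. The outcome at $(d,y)$ is $\gamma''$ if $d$ is desired, $y$ is undesired, and $d\notin T(y)$. All other outcomes, including those in $\OO$, are $\gamma$.

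Let $(f,g)$ be a pair of retractions with image in $\OO$. The first term of \eqref{eq:load} is $\delta_1$ if $x\in S(g(y))$, and zero otherwise. The second is $\delta_2$ if $y$ is undesired and $f(x)\notin T(y)$, and zero otherwise. Hence the load is at most $\delta$ if and only if
\begin{equation}\label{eq:fit}
f\bigl(S(g(y))\bigr)\subseteq T(y)\qquad\text{for every undesired column }y.
\end{equation}

Now take $\varphi$ as in Section~\ref{sec:prelim}. Let $t$ be the largest integer with $q^t\le N^{\eta/2}$, so $t=\Theta(\log N)$. Split the clauses of each color into as few ordered \emph{packs} of size at most $t$ as possible. There are at most $\Delta N/t+h'$ packs. List the literals of each clause in a sequence of length $q$, with repetitions if needed. A \emph{selector} $\beta\in[q]^t$ selects the $\beta_i$th literal from every clause that has position $i$ in its pack.

For a clause color $b$, let $S_{b,\beta}$ be the set of bundles that contain the variable of a literal selected by $\beta$ from a clause of color $b$. For a pack $W$, let $T_W$ be the set of values in $D$ that falsify no literal of any clause of $W$. Although $S_{b,\beta}$ is shared by all packs of color $b$, the packs do not interfere with each other.

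\begin{claim}\label{cl:pack}
Let $f$ respect colors, and let $W$ be a pack of color $b$. Then $f(S_{b,\beta})\subseteq T_W$ if and only if all literals that $\beta$ selects from the clauses of $W$ are true under the assignment encoded by $f$.
\end{claim}

\begin{proof}
If such a literal is false, then the bundle $x$ of its variable belongs to $S_{b,\beta}$, and $f(x)\notin T_W$.

Conversely, suppose that $x\in S_{b,\beta}$ has color $a$ and $f(x)\notin T_W$. The first condition gives an occurrence $(v,K)$ whose literal is selected, with $v\in x$ and $K$ of color $b$. The second gives an occurrence $(v',K')$ whose literal is falsified by $f(x)$, with $v'$ of color $a$ and $K'\in W$. By Lemma~\ref{lem:color} the two occurrences coincide. So a literal selected from a clause of $W$ is false.
\end{proof}

It remains to force $f$ and $g$ to use the right colors. For this we use a graph without symmetries. Let $p\ge7$ be the least odd integer with $\binom p2\ge2h+h'+4p$; then $p^2=O(N^{1-\eta})$. Consider the tree on $[p]$ formed by the path $1,2,\dots,p-1$ and the edge $\{3,p\}$. Its only vertex of degree three has branches of distinct lengths $1$, $2$, and $p-4$. Thus neither the tree nor its complement $H$ has a nontrivial automorphism.

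The pairs $\{i,i+2\}$, taken modulo $p$, are edges of $H$ and form a cycle of odd length $p$. More than $2h+h'+2p$ edges of $H$ lie outside this cycle. From these, choose distinct edges $e_a,e'_a$ for $a\in[h]$ and $e''_b$ for $b\in[h']$, such that $e_a\cap e'_a=\emptyset$. A greedy choice works because an edge meets fewer than $2p$ edges.

The undesired rows are the bundles and new rows $u_1,\dots,u_p$. The desired rows are the values in $D$ and new rows $d_1,\dots,d_p$. For an edge $e=\{i,j\}$ write $u(e)=\{u_i,u_j\}$ and $d(e)=\{d_i,d_j\}$. Each edge $e$ of $H$ contributes the following columns.
\begin{itemize}
\item If $e\in\{e_a,e'_a\}$, there is one undesired column with $T=d(e)\cup D_a$. There is one desired column, whose set $S$ consists of $u(e)$ and all bundles of color $a$.
\item If $e=e''_b$, there is an undesired column with $T=d(e)\cup T_W$ for each pack $W$ of color $b$. There is a desired column with $S=u(e)\cup S_{b,\beta}$ for each selector $\beta$.
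\item Otherwise, there is one undesired column with $T=d(e)$ and one desired column with $S=u(e)$.
\end{itemize}
Each player has at least two undesired strategies, so the instance is ample.

For the forward direction, let $f$ encode a satisfying assignment on $B$, and put $f(u_i)=d_i$. Let $g$ send each undesired column to a desired column of the same edge. For the column of a pack, use a selector that selects a true literal from each of its clauses. Let $f$ and $g$ fix all desired strategies. Condition~\eqref{eq:fit} holds for packs by Claim~\ref{cl:pack}, and for the other columns by construction. By Lemma~\ref{lem:load}(iii), $\OO$ can be implemented exactly at cost at most $\delta$.

For the backward direction, suppose that $\OO$ is implemented at cost at most $\delta$, not necessarily exactly. Lemma~\ref{lem:load}(i) gives a pair $(f,g)$ with image in $\OO$ that satisfies \eqref{eq:fit}.

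\begin{claim}\label{cl:rigid}
The map $g$ sends each undesired column to a desired column of the same edge.
\end{claim}

\begin{proof}
Let $\nu(i)$ be the number of rows among $u_1,\dots,u_p$ that $f$ maps to $d_i$. Every set $S(c)$ contains two of these rows. The undesired column of a cycle edge $\{i,j\}$ has $T=\{d_i,d_j\}$, so \eqref{eq:fit} implies $\nu(i)+\nu(j)\ge2$. Since $\sum_i\nu(i)\le p$, summing along the cycle shows that all these inequalities are equalities. The cycle is odd, so $\nu(i)=1$ for all $i$. Hence $f(u_i)=d_{\sigma(i)}$ for a permutation $\sigma$ of $[p]$.

If $g$ sends an undesired column of edge $e$ to a column of edge $\tilde e$, then \eqref{eq:fit} gives $\sigma(\tilde e)=e$. Every edge has an undesired column. Thus $\sigma^{-1}$ maps edges to edges and is an automorphism of $H$. It follows that $\sigma$ is the identity and $\tilde e=e$.
\end{proof}

For a bundle $x$ of color $a$, Claim~\ref{cl:rigid} and \eqref{eq:fit} give
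\[
f(x)\in(d(e_a)\cup D_a)\cap(d(e'_a)\cup D_a)=D_a,
\]
so $f$ respects colors. For each pack $W$ of color $b$, they also give a selector $\beta$ with $f(S_{b,\beta})\subseteq(d(e''_b)\cup T_W)\cap D=T_W$. By Claim~\ref{cl:pack}, the assignment encoded by $f$ satisfies all clauses.

The game is built in polynomial time. It has $|B|+|D|+2p\le N/s+O(N^{1-\eta})$ rows and at most $p^2+\Delta N/t+h'+h'q^t=O(N/\log N)$ columns. Hence $m\log m=O(N)$. Lemma~\ref{lem:transfer} with $\rho=1$ and $\mu=m\log m$ completes the proof of Theorem~\ref{thm:common}.\qed

\section{A Matching Algorithm}\label{sec:alg}

We show that it suffices to enumerate the retractions of all players but one. The omitted player can be one with the most strategies.

\begin{theorem}\label{thm:alg}
\GI, and \EGI\ on ample instances, are in NP and can be solved in time $O^*\bigl(\prod_{i<n}|X_i|^{|X_i|}\bigr)$. In particular, they can be solved in time $O^*(k^{(n-1)k})$, where $k$ is the second-largest number of strategies.
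\end{theorem}

Lemma~\ref{lem:load}(ii) does not cover solutions in which at most one player has dominated strategies, so we treat these first. Let $A_i$ be the set of strategies $x_i$ such that $(x_i,x_{-i})\in\OO$ for all $x_{-i}$. The \emph{flat promise} for player $i$ pays her $\delta$ whenever she plays a strategy in $A_i$, and pays nothing else. Its cost is at most $\delta$, and we can check in polynomial time whether it implements $\OO$.

\begin{lemma}\label{lem:flat}
An instance of \GI\ is positive if and only if a flat promise implements $\OO$, or some tuple of retractions has at least two proper components, image in $\OO$, and load at most $\delta$.
\end{lemma}

\begin{proof}
Both conditions are sufficient, the second by Lemma~\ref{lem:load}(ii). Conversely, let $\V$ be a solution. If two players have dominated strategies in $G[\V]$, apply Lemma~\ref{lem:load}(i). Otherwise there is an $i$ with $\X^\star_{-i}=\X_{-i}$, and so $X_i^\star\subseteq A_i$. Each $x_i\notin A_i$ is dominated in $G[\V]$ by some $r\in X_i^\star$. All profiles $(r,x_{-i})$ lie in $\X^\star$, so $V_i(r,x_{-i})\le\delta$, while $V_i(x_i,x_{-i})\ge0$. Hence $r$ also dominates $x_i$ under the flat promise for $i$, which therefore implements $\OO$.
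\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
By Lemma~\ref{lem:load}(i) and (iii), an ample instance of \EGI\ is positive if and only if some tuple has image $\OO$ and load at most $\delta$. Loads can be computed in polynomial time. Together with Lemma~\ref{lem:flat}, this places both problems in NP.

To solve \GI, first check the flat promises. Then enumerate all retractions $f_1,\dots,f_{n-1}$, and let $\PP_{-n}$ be the product of their images. For $y,c\in X_n$ define
\[
\Lambda(y,c)=\max_{x\in\X:\;x_n=y}\ \sum_{i\in[n]}\bigl(U_i(x_i,p_{-i})-U_i(p)\bigr)^+,
\quad\text{where }p=(f_1(x_1),\dots,f_{n-1}(x_{n-1}),c).
\]
Write $y\to c$ if $\Lambda(y,c)\le\delta$ and $\PP_{-n}\times\{c\}\subseteq\OO$. A retraction $f_n$ completes the tuple to one with load at most $\delta$ and image in $\OO$ exactly if $y\to f_n(y)$ for all $y$. Call such an $f_n$ \emph{feasible}.

Only the $n$th summand in $\Lambda(y,c)$ depends on $y$, and it vanishes for $y=c$. Hence $y\to c$ implies $c\to c$. Let $C=\{c: c\to c\}$. A feasible retraction exists if and only if every $y$ has an outgoing arrow, since we can then fix $C$ and send each other strategy along an arrow into $C$. A proper feasible retraction exists if and only if, in addition, $y\to c$ for some $y\ne c$. Indeed, if $C\ne X_n$, then the retraction just described is proper. If $C=X_n$, we send $y$ to $c$ and fix everything else. So we can decide in polynomial time whether $f_1,\dots,f_{n-1}$ extend to a tuple as in Lemma~\ref{lem:flat}.

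For \EGI, enumerate only retractions $f_i$ with image $O_i$. Accept if $C=O_n$ and every $y$ has an outgoing arrow. In both cases there are at most $\prod_{i<n}|X_i|^{|X_i|}$ iterations.
\end{proof}

If every player has at most $k$ strategies, the number of iterations is at most $|\X|^k$. So for a bounded number of strategies the running time is polynomial in the size of the utility tables, however many players there are.

Our bounds carry over to Shapley's saddles. In a two-player game, a nonempty product $R\times C$ is a \emph{weak generalized saddle point} (weak GSP) if for each row there is a row in $R$ that is at least as good against all of $C$, and for each column there is a column in $C$ that is at least as good against all of $R$. These are precisely the images of pairs of load zero; Chen et al.\ call them promise-Nash equilibria. A \emph{weak saddle} is an inclusion-minimal weak GSP.

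\begin{corollary}\label{cor:saddle}
A weak saddle of a two-player game can be found in time $O^*(k^k)$. Under SETH, none can be found in time $O^*(k^{(1-\eps)k})$ for any $\eps>0$, even in win-lose games.
\end{corollary}

\begin{proof}
Assume that there are $k$ rows. Run the enumeration above with $\OO=\X$ and $\delta=0$, without requiring properness, to find a weak GSP $R\times C$ with $|R|$ minimum. Remove single columns from $C$ as long as the product remains a weak GSP. A weak GSP strictly inside the result would have the form $R\times C'$. Every column set between $C'$ and $C$ would then also form a weak GSP with $R$, allowing a further removal. So the result is a weak saddle.

For the lower bound, take the game of Theorem~\ref{thm:main}. If $\varphi$ is unsatisfiable, the backward direction shows that every weak GSP uses row $x^\circ$. If $\varphi$ is satisfiable, some weak GSP has row set $Z$, and by Claim~\ref{cl:frame} so does some weak saddle. All weak saddles of a zero-sum game have the same number of rows~\cite{BBS16}, a fact used in a similar way in~\cite{BBS26}. By Claim~\ref{cl:frame}, they then all have row set $Z$. Thus any weak saddle reveals whether $\varphi$ is satisfiable, and the proof of Lemma~\ref{lem:transfer}(i) applies.
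\end{proof}

\section{Characterization of Tractable Outcome Sets}\label{sec:class}

Each of our two reductions needs only a small configuration of outcomes. We now show that the two-player problems are easy when these configurations are absent.

\begin{definition}
A set $\Gamma\subseteq\mathbb{Q}^2$ has a \emph{conflict} if there are $\gamma,\gamma'\in\Gamma$ with $\gamma_1>\gamma'_1$ and $\gamma_2<\gamma'_2$. It has a \emph{common loss} if some outcome is best for neither player, that is, if there are $\gamma,\gamma',\gamma''\in\Gamma$ with $\gamma'_1>\gamma_1$ and $\gamma''_2>\gamma_2$.
\end{definition}

\begin{theorem}\label{thm:class}
Fix a nonempty set $\Gamma\subseteq\mathbb{Q}^2$. On two-player games with all outcomes in $\Gamma$, the complexity of the implementation problems is as follows.
\begin{center}\upshape\small
\begin{tabular}{lcccc}
\toprule
$\Gamma$ has & neither & conflict only & common loss only & both\\
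\midrule
Implementation, $\delta=0$ & P & $2^{\Theta(m)}$ & P & $2^{\Theta(m)}$\\
Implementation, $\delta$ in the input & P & $2^{\Theta(m)}$ & $2^{\Theta(m\log m)}$ & $2^{\Theta(m\log m)}$\\
Exact (ample), $\delta$ in the input & P & P & $2^{\Theta(m\log m)}$ & $2^{\Theta(m\log m)}$\\
\bottomrule
\end{tabular}
\end{center}
An entry $2^{\Theta(\mu)}$ means that time $O^*(2^{O(\mu)})$ suffices and that ETH excludes time $O^*(2^{o(\mu)})$. Every case not marked \textup{P} is NP-hard and solvable in time $O^*(k^k)$, and under SETH it is not solvable in time $O^*(k^{(1-\eps)k})$ for any $\eps>0$.
\end{theorem}

\begin{proof}
We begin with the lower bounds. If $\gamma,\gamma'$ form a conflict, substitute them for $(1,-1)$ and $(-1,1)$ in Section~\ref{sec:main}. The pairs of load zero stay the same, so the proof of Theorem~\ref{thm:main} applies. If $\Gamma$ has a common loss, use Theorem~\ref{thm:common}.

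Theorem~\ref{thm:alg} gives time $O^*(k^k)$, and hence $O^*(2^{m\log m})$, in all cases. The remaining upper bounds follow from three overlapping cases.

\medskip\noindent
\textbf{Case 1: $\delta=0$, or $\Gamma$ has no common loss.}
Here the sum \eqref{eq:load} is at most $\delta$ if and only if both of its terms are. This is clear for $\delta=0$. Without a common loss, the outcome at $(f(x),g(y))$ is best for one player, and her term vanishes. Therefore a nonempty product $R\times C$ is the image of a pair of load at most $\delta$ if and only if
\begin{equation}\label{eq:separate}
\begin{aligned}
&\forall x\in X_1\ \exists r\in R\ \forall c\in C:\quad U_1(x,c)-U_1(r,c)\le\delta,\quad\text{and}\\
&\forall y\in X_2\ \exists c\in C\ \forall r\in R:\quad U_2(r,y)-U_2(r,c)\le\delta.
\end{aligned}
\end{equation}
This can be checked in polynomial time. Checking it for $\OO$ solves ample instances of \EGI. By Lemma~\ref{lem:flat}, we can solve \GI\ by checking the flat promises and all nonempty $R\subsetneq X_1$ and $C\subsetneq X_2$ with $R\times C\subseteq\OO$. This takes time $O^*(2^{k+m})$.

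In the next two cases we show that, if $R\times C$ satisfies \eqref{eq:separate}, then so does a single profile in it. It then suffices to try singletons $R$ and $C$, which takes polynomial time.

\medskip\noindent
\textbf{Case 2: $\delta=0$ and $\Gamma$ has no conflict.}
Any two outcomes are comparable coordinatewise. So a profile $(r,c)\in R\times C$ that maximizes $U_1+U_2$ maximizes both utilities on $R\times C$. By \eqref{eq:separate}, no row is better than $r$ against $c$, and no column is better than $c$ against $r$. Thus $\{r\}\times\{c\}$ satisfies \eqref{eq:separate}.

\medskip\noindent
\textbf{Case 3: $\Gamma$ has neither a conflict nor a common loss.}
Two outcomes that differ in both coordinates would give a conflict or a common loss. Hence any two outcomes agree in some coordinate. It follows that one coordinate is constant on $\Gamma$: if two outcomes differ only in the first coordinate, then an outcome with another second coordinate would differ from one of them in both. By symmetry, assume that $U_2$ is constant. Choose any $c\in C$ and a row $r\in R$ that maximizes $U_1(\cdot,c)$ over $R$. Then $\{r\}\times\{c\}$ satisfies \eqref{eq:separate}.
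\end{proof}

\end{document}
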